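# When Consistency Returns: All Local Resolution Spectra of Zero-Sum Equilibrium Correspondences

Claude

*Autonomous unpublished manuscript*

## Abstract

Refining the tolerance can make the approximate equilibria of a game easier to estimate. We work in the local model of Anonymous (2026): a known finite zero-sum game $A$, alternatives $A+H/\sqrt T$ with $H$ in a known compact class, $T$ Gaussian payoff queries, and Hausdorff loss. That work finds a transition at tolerance $T^{-1/2}$ and proves a conditional lower bound below it. Call $\alpha$ *hard* if consistent estimation fails at tolerance $\lambda T^{-\alpha/2}$ for some $\lambda>0$. We characterize exactly which sets of hard exponents occur as the game and the class vary. They are the finite unions of intervals in $[1,\infty)$, each containing an integer, that obey one constraint on $(1,2)$ and one on $(2,3)$. In particular, consistency can be lost and regained any finite number of times with a single unknown scalar. If the class contains zero, there is at most one transition, at an integer exponent. We also give a sharp rate for the first-order approximation of the equilibrium set. The lower bounds allow arbitrary adaptive queries.

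## 1 Introduction

Near a game with many equilibria, small payoff changes can move the set of approximate equilibria a long way. Anonymous (2026) studies this effect under alternatives $A+tH$, where $t=T^{-1/2}$. Estimation is consistent at tolerances much larger than $t$, and has a Gaussian limit at tolerances of order $t$. At smaller tolerances it is inconsistent, provided two directions select distinct single equilibria at first order. We ask what can happen without that proviso.

A small example shows that the lower bound need not persist. Let

$$
A+tH_u=\begin{pmatrix}1&-1&0\\-1&1&0\end{pmatrix}
+t\begin{pmatrix}-1&1&u+1\\-1&1&u-1\end{pmatrix},\qquad u\in[0,1]. \tag{1.1}
$$

Against the optimal row strategy, the third column costs $tu+t^2$. Coarse tolerances admit this column for every $u$, and very fine tolerances exclude it for every $u$. Only between $t^2$ and $t$ does the answer depend on $u$, which $T$ observations cannot identify.

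**Definition 1.1 (Resolution spectrum).** Fix $A$ and a nonempty compact direction class $\mathcal H$. An exponent $\alpha>0$ is *hard* if, for some $\lambda>0$, the minimax Hausdorff risk at tolerance $\lambda t^\alpha$ does not tend to zero. The *resolution spectrum* $\mathcal S(A,\mathcal H)$ is the set of hard exponents.

Under the proviso above, the spectrum is $[1,\infty)$. For (1.1) it is $[1,2]$. Our main result, Theorem 4, shows that a set $S$ is a spectrum if and only if:

- **(S1)** $S$ is a finite, possibly empty, union of intervals in $[1,\infty)$, each containing an integer.
- **(S2)** If $S$ meets $(1,2)$, then $[1,2]\subseteq S$.
- **(S3)** If $S$ meets $(2,3)$, then $[1,2]\subseteq S$ or $[2,3]\subseteq S$.

Intervals may be single points or unbounded, and may omit endpoints. Thus $[1,5/2]$ and $[3,\pi)$ are spectra, while $[1,3/2]$ and $[2,5/2]$ are not.

**Relation to prior theory.** The model and the first-order limit are due to Anonymous (2026), who leaves open both a rate for that limit and the treatment of higher-order silent directions. The restricted first-order game goes back to Mills (1956); see also Altman et al. (2001). Along one fixed perturbation, solutions are eventually rational functions of the parameter. This is known for linear programs and polyhedra (Jeroslow, 1973; Joswig et al., 2015) and for matrix games (Chatterjee et al., 2024), and Theorem 3(a) is a consequence of that principle. Bonnans & Shapiro (2000) treat second-order sensitivity in general.

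Minimax risk requires control that is uniform over directions. Our contribution is to determine at which orders agreement along individual directions forces uniform agreement, and to realize every pattern that remains. We use several classical devices: contraction of convex sublevel sets (as in Attouch & Wets, 1993), linearization by auxiliary variables (Higman, 1940), exact penalties, and Schur complements.

**Scope.** Each game has fixed size, although the size needed to realize $S$ depends on $S$. The base game and class are known. The spectrum records consistency, and not the value of the risk. When $\mathcal H$ must be a line segment, we do not determine which noninteger endpoints in $(2,4)$ are possible.

Table 1: Comparison with Anonymous (2026).

| Question | Earlier result | Result here |
|---|---|---|
| First-order approximation | Convergence without a rate | Sharp order $t(\lambda+1/\lambda)$ |
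| Tolerances below $t$ | Conditional lower bound | All possible spectra |
| Silent directions, $0\in\mathcal H$ | Open | At most one transition, of integer order at most $\min(m,n)$ |

## 2 Experiment and a Return to Consistency

For $B\in\mathbb R^{m\times n}$ and $z=(x,y)\in\mathcal Z=\Delta_m\times\Delta_n$, put

$$
g_B(z)=\max_i(By)_i-\min_j(B^\top x)_j,\qquad
\mathcal E_\tau(B)=\{z:g_B(z)\le\tau\}.
$$

We use the product $\ell_1$ norm, in which $\mathcal Z$ has diameter at most four. Write $e(C,D)=\sup_{z\in C}\operatorname{dist}(z,D)$, and let $d_{\rm H}$ be Hausdorff distance. The base game has value $v_\star$ and equilibrium set $\mathcal E_\star=\mathcal X_\star\times\mathcal Y_\star$. Let $R=\max_{H\in\mathcal H}\|H\|_\infty$, in the entrywise norm.

A learner adaptively queries $T$ entries of $A+tH$, each with independent $\mathcal N(0,\sigma^2)$ noise, and reports a nonempty compact set $\widehat C$. Define

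$$
\mathfrak R_T(\tau)=\inf_{\text{learners}}\ \sup_{H\in\mathcal H}\mathbb E_H\,d_{\rm H}\big(\widehat C,\mathcal E_\tau(A+tH)\big),
$$

$$
D(t,\tau)=\sup_{H,H'\in\mathcal H}d_{\rm H}\big(\mathcal E_\tau(A+tH),\mathcal E_\tau(A+tH')\big).
$$

**Proposition 1 (Risk and target diameter).** *For all $T\ge1$ and $\tau\ge0$,*

$$
\tfrac14e^{-2R^2/\sigma^2}D(t,\tau)\le\mathfrak R_T(\tau)\le D(t,\tau).
$$

*Proof.* For the upper bound, report the target of one fixed direction. For the lower bound, the chain rule bounds the KL divergence between any two transcript laws by $T(2Rt)^2/(2\sigma^2)=2R^2/\sigma^2$. The Bretagnolle–Huber inequality gives $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). By the triangle inequality, the two risks sum to at least this overlap times the distance between the targets. □

In this local model, consistency therefore means that the possible targets merge. The remaining arguments are geometric.

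**Example 2.1 (The guiding family).** In (1.1), put $r=x_1-x_2$, $s=y_1-y_2$ and $p=y_3$. The payoff is $(r-t)(s+tp)+(tu+t^2)p$. For $t\le1/2$,

$$
g=|r-t|+|s+tp|-t(s+tp)+(tu+t^2)p. \tag{2.1}
$$

Hence $\mathcal E_\tau$ is within Hausdorff distance $O(t+\tau)$ of

$$
\big\{r=s=0,\ \ 0\le p\le\min\{1,\tau/(tu+t^2)\}\big\},
$$

uniformly in $u$. Proposition 1 gives the spectrum $[1,2]$.

## 3 First- and Second-Order Rigidity

The first-order objects of Anonymous (2026) are

$$
\beta(z;H)=\max_{\mu\in\mathcal X_\star}\mu^\top Hy-\min_{\nu\in\mathcal Y_\star}x^\top H\nu,\qquad
\mathcal K_\lambda(H)=\{z\in\mathcal E_\star:\beta(z;H)\le\lambda\}.
$$

Fix a Hoffman constant $\kappa$ with $\operatorname{dist}(z,\mathcal E_\star)\le\kappa g_A(z)$ on $\mathcal Z$.

**Theorem 2 (Sharp first-order rate).** *For all $t,\lambda>0$ and $H\in\mathcal H$,*

$$
d_{\rm H}\big(\mathcal E_{t\lambda}(A+tH),\mathcal K_\lambda(H)\big)\le\kappa t\,\frac{(\lambda+4R)^2}{\lambda}. \tag{3.1}
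$$

*For (1.1) and $t\le1/2$, the supremum of the left side over $H$ is at least $\frac14\min\{1,t(\lambda+1/\lambda)\}$.*

The discrepancy $\omega_T$ in the Gaussian comparison of Anonymous (2026) is thus $O(T^{-1/2})$. The first-order description is accurate throughout $T^{-1}\ll\tau\ll1$, and can fail at either end. Appendix B gives the proof.

At finer tolerances, each direction passes through a sequence of plateaus.

**Theorem 3 (Plateaus and their uniformity).** *Let $N=m+n+1$.*

*(a) For each $H$ there are nonempty polytopes $P_0(H)\supseteq P_1(H)\supseteq\cdots$, with $P_k=P_N$ for $k\ge N$, having the following property. For each $k$ there is $C=C(A,H,k)$ such that, for small $t$,*

$$
d_{\rm H}\big(\mathcal E_\tau(A+tH),P_k(H)\big)\le C(t+\tau/t^k)\qquad\text{if }\tau\ge Ct^{k+1}. \tag{3.2}
$$

*For $k\ge N$ the bound holds for all $\tau>0$.*

*(b) If $P_1$ is constant on $\mathcal H$, no exponent in $(1,2)$ is hard.*

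*(c) If $P_1$ and $P_2$ are constant on $\mathcal H$, no exponent in $(2,3)$ is hard.*

*Proof architecture.* Sublevel sets are determined by the values of linearly tilted games. A uniform expansion of those values, together with Dini's theorem, gives (b). For (c), constancy of $P_1$ forces a common error bound for all the restricted games. Magnifying a neighborhood of $P_1$ then produces a new first-order problem whose base game does not depend on $H$. Appendix C gives the details.

## 4 Realization and the Spectrum Classification

**Theorem 4 (All resolution spectra).** *A set $S\subseteq(0,\infty)$ equals $\mathcal S(A,\mathcal H)$ for some finite zero-sum game $A$ and nonempty compact class $\mathcal H$ if and only if it satisfies (S1)–(S3). The class can be taken to be a continuous image of $[0,1]$.*

*Proof architecture.* Necessity follows from Theorem 3 and monotonicity in the tolerance. For sufficiency, we show that spectra are closed under finite unions, and that payoffs polynomial in $t$ can be made affine without changing the spectrum. It then suffices to build a short list of blocks. Appendices C and D prove the two directions.

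**Why rigidity stops at order three.** Let the maximizer choose $x\in[0,1]$ and the minimizer choose $p,\mu\in[0,1]$, with payoff

$$
\mu(t-x)+tx(tp-u)+t^3\sqrt u\,p.
$$

The first term confines $x$ to $[0,t]$, where its movements are invisible to Hausdorff loss. Nevertheless, $x$ switches near $u=t$ and changes the cost of $p$ at order $t^3$. The spectrum is $[3,7/2]$, although every plateau is independent of $u$. Theorem 3 therefore has no analogue on $(3,4)$.

Curved classes are not needed for rational endpoints above four.

**Corollary 5 (One affine parameter).** *If $\mathcal H$ is a line segment, its spectrum is closed and has rational boundary points. Conversely, let $S$ be closed, satisfy (S1), and have rational boundary points, with every noninteger one greater than four. Then $S$ is the spectrum of a line segment.*

For example, $\{1,2,\dots,k\}$ and $[9/2,17/3]$ are spectra of segments.

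## 5 Classes Containing the Base Game

A return to consistency is impossible when the base game is one of the alternatives.

**Theorem 6 (A single integer threshold).** *If $0\in\mathcal H$, the spectrum is empty or equals $[k,\infty)$ for an integer $1\le k\le\min(m,n)$. Each $k$ is attained by a $k\times(k+1)$ game and a segment centered at zero.*

*Proof sketch.* Eliminate the strategy directions that the base game already determines. The resulting Schur complement is an analytic family of games on $\mathcal E_\star$. The threshold is the first order at which this family is nonconstant for some $H$. Appendix E gives the formula and the proof.

## 6 Conclusion

The subcritical lower bound of Anonymous (2026) describes one of many possible spectra. For general compact classes, (S1)–(S3) are the only restrictions on the hard exponents. For classes containing zero there is at most one transition, but it can occur at $T^{-k/2}$ for any positive integer $k$. The remaining case for segments, noninteger endpoints between two and four, is open.

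## Appendix Roadmap

| Block | Content | Result proved |
|---|---|---|
| A | Polytope games and tilted values | Common tools |
| B | First-order approximation | Theorem 2 |
| C | Plateaus and uniform expansions | Theorem 3; necessity in Theorem 4 |
| D | Constructions and segments | Sufficiency in Theorem 4; Corollary 5 |
| E | Schur complement | Theorem 6 |

## A Polytope Games and Tilted Values

### A.1 Classical facts

Hoffman's theorem bounds the distance to a nonempty polyhedron by a constant times the largest constraint violation. The constant depends only on the coefficient matrix (Hoffman, 1952).

We also use strict complementarity (Bohnenblust et al., 1950). For a matrix game $B$, let $I$ and $J$ be the unions of the supports of the optimal row and column strategies. If $(x^\circ,y^\circ)$ lies in the relative interior of the equilibrium set, then $I$ is both the support of $x^\circ$ and the set of best responses to $y^\circ$. The same holds for $J$. Consequently, the direction space of the optimal row polytope is the kernel of

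$$
\Gamma_B:\xi\mapsto\big((\xi_i)_{i\notin I},\ \mathbf 1^\top\xi,\ ((B^\top\xi)_j)_{j\in J}\big). \tag{A.1}
$$

Finally, let $f$ be continuous and convex on a polytope $Z$, with minimum zero. Contracting toward a minimizer gives

$$
d_{\rm H}(\{f\le a\},\{f\le b\})\le(1-a/b)\operatorname{diam}Z,\qquad 0<a\le b. \tag{A.2}
$$

### A.2 Polytope games

A *polytope game* is a bi-affine payoff $L(x,y)$ on a product $X\times Y$ of polytopes, with $x$ maximizing. Its gap is $g_L(x,y)=\max_X L(\cdot,y)-\min_Y L(x,\cdot)$.

Taking vertices as pure actions gives a matrix game. Its approximate equilibrium sets are the preimages of those of $L$ under the barycenter map $\pi$. This map is Lipschitz and onto, and Hoffman's theorem gives $\operatorname{dist}(\zeta,\pi^{-1}(z))\le C\|\pi\zeta-z\|$. Hausdorff distances are therefore preserved up to constants.

Write $\operatorname{val}_L(E)$ for the value of $E$ restricted to the optimal polytopes of $L$. We need Mills's formula with a uniform remainder.

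**Lemma A.1.** *For a fixed polytope game $L$,*

$$
\operatorname{val}(L+E)=\operatorname{val}L+\operatorname{val}_L(E)+O(\|E\|^2).
$$

*Proof.* A saddle point $(x,y)$ of $L+E$ has $g_L=O(\|E\|)$. By Hoffman's theorem, $x$ is within $O(\|E\|)$ of an optimal strategy $\bar x$ of $L$. If $\nu$ is optimal for the minimizer in the restricted game, then

$$
\operatorname{val}(L+E)\le(L+E)(x,\nu)\le\operatorname{val}L+E(\bar x,\nu)+O(\|E\|^2),
$$

and $E(\bar x,\nu)\le\operatorname{val}_L(E)$. The other inequality is symmetric. □

### A.3 A criterion for hardness

Let $f_{t,u}$ be continuous convex functions on a fixed polytope $Z$, each with minimum zero. Their *spectrum* is the set of $\alpha>0$ such that, for some $\lambda>0$,

$$
\sup_{u,u'}d_{\rm H}\big(\{f_{t,u}\le\lambda t^\alpha\},\{f_{t,u'}\le\lambda t^\alpha\}\big)\not\to0
$$

along $t=T^{-1/2}$. By Proposition 1, this extends Definition 1.1. Put

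$$
\Lambda_\tau(f;w)=\max_{z\in Z}\{\langle w,z\rangle-f(z)/\tau\}.
$$

**Lemma A.2 (Tilt criterion).** *An exponent $\alpha$ is outside the spectrum if and only if, for every $w$, the oscillation of $\Lambda_{t^\alpha}(f_{t,u};w)$ over $u$ tends to zero.*

*Proof.* Let $h_\lambda$ be the support function of $\{f\le\lambda\tau\}$. The definition of $\Lambda$, and Lagrange duality under Slater's condition, give

$$
\Lambda_\tau(f;w)=\sup_{\lambda>0}\{h_\lambda(w)-\lambda\},\qquad
h_\lambda(w)=\inf_{r>0}\{r\Lambda_\tau(f;w/r)+r\lambda\}.
$$

Here $h_\lambda(w)$ is nondecreasing in $\lambda$, and $r\Lambda_\tau(f;w/r)$ is nonincreasing in $r$. Both are bounded in absolute value by $\max_Z|\langle w,z\rangle|$. Truncating the range and rounding upward therefore approximates each extremum, to any accuracy, on a finite grid independent of $f$ and $\tau$.

So all oscillations of $\Lambda$ vanish exactly when all oscillations of the support functions do. These support functions are uniformly Lipschitz, so the latter condition is equivalent to vanishing Hausdorff diameter. □

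For a polytope game and $w=(w_X,w_Y)$, maximizing separately in $x$ and $y$ gives

$$
\tau\Lambda_\tau(g_L;w)=\operatorname{val}\big(L+\tau\langle w_X,x\rangle\big)-\operatorname{val}\big(L-\tau\langle w_Y,y\rangle\big). \tag{A.3}
$$

If the games in a family differ by $O(t)$, the oscillation of $\Lambda_\tau$ is $O(t/\tau)$. Such a family has no hard exponent below one.

## B Proof of the First-Order Rate

Put $B=A+tH$.

**Validity.** Let $z\in\mathcal E_{t\lambda}(B)$. For $(\mu,\nu)\in\mathcal E_\star$ we have $\mu^\top Ay\ge v_\star\ge x^\top A\nu$, so

$$
t\lambda\ge\mu^\top By-x^\top B\nu\ge t(\mu^\top Hy-x^\top H\nu).
$$

Thus $\beta(z;H)\le\lambda$. Also $g_A(z)\le t(\lambda+2R)$, and $\beta(\cdot;H)$ is $R$-Lipschitz. Hence some $\bar z\in\mathcal E_\star$ satisfies

$$
\|z-\bar z\|\le\delta:=\kappa t(\lambda+2R),\qquad\beta(\bar z;H)\le\lambda+R\delta. \tag{B.1}
$$

On $\mathcal E_\star$, $\beta$ is the gap of the restricted game. By (A.2), $\operatorname{dist}(z,\mathcal K_\lambda(H))\le\delta(1+4R/\lambda)$.

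**Completeness.** Put $a=\kappa tR$. If $a>1$, the right side of (3.1) exceeds four, so assume $a\le1$. Let $(\bar x,\bar y)\in\mathcal K_\lambda(H)$ and $\ell=\min_{\nu\in\mathcal Y_\star}\bar x^\top H\nu$.

For any $y$, set $\epsilon=\max_i(Ay)_i-v_\star$. Then $\operatorname{dist}(y,\mathcal Y_\star)\le\kappa\epsilon$, so

$$
\begin{aligned}
(1-a)\bar x^\top By+a\max_i(By)_i
&\ge(1-a)(v_\star+t\ell-a\epsilon)+a(v_\star+\epsilon-tR)\\
&\ge v_\star+t\ell-2atR.
\end{aligned}
$$

By the minimax theorem, some $x\in(1-a)\bar x+a\Delta_m$ guarantees this amount. Arguing likewise for the other player gives a profile within $4a$ of $(\bar x,\bar y)$ with gap at most $t(\lambda+4aR)$. By (A.2), the distance from $(\bar x,\bar y)$ to $\mathcal E_{t\lambda}(B)$ is at most $4a(1+4R/\lambda)$. The two bounds imply (3.1).

**Sharpness.** In Example 2.1, $\mathcal E_\star=\{r=s=0\}$ and $\beta=up$ on this set.

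If $\lambda\le1$, take $u=\lambda$. Then $\mathcal K_\lambda$ contains the point with $p=1$, whereas (2.1) forces $p\le\lambda/(\lambda+t)$. The distance is at least $t/(\lambda+t)$.

If $\lambda\ge1$, the profile $p=s=0$, $r=\min\{1,t+t\lambda\}$ has gap at most $t\lambda$. Its distance from $\mathcal E_\star$ is at least $\min\{1,t\lambda\}$. Each case gives the stated bound. □

## C Plateaus and the Necessary Conditions

### C.1 Proof of Theorem 3(a)

Fix $H$ and put $B_t=A+tH$. The epigraph of $g_{B_t}$ is

$$
\{(z,\gamma):z\in\mathcal Z,\ (B_ty)_i-(B_t^\top x)_j\le\gamma\ \text{for all }i,j\}\subset\mathbb R^N.
$$

It is the convex hull of its vertices plus a vertical ray. By Cramer's rule, every basic solution is a rational function of $t$ with numerator degree at most $N$. Whether a basis is nonsingular and feasible does not change for small $t>0$.

The vertices therefore form a fixed finite list of bounded rational functions $(z_j(t),\gamma_j(t))$. We have $z_j(t)=z_j(0)+O(t)$. Either $\gamma_j(t)\sim c_jt^{k_j}$ with $c_j>0$ and an integer $0\le k_j\le N$, or $\gamma_j\equiv0$. In the second case, which occurs for at least one $j$, set $k_j=\infty$. Define

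$$
P_k(H)=\operatorname{conv}\{z_j(0):k_j>k\}.
$$

The set $\mathcal E_\tau(B_t)$ consists of the convex combinations $\sum_j\theta_jz_j(t)$ with $\sum_j\theta_j\gamma_j(t)\le\tau$. Such a combination puts weight $O(\tau/t^k)$ on indices with $k_j\le k$. Every other $z_j(t)$ belongs to $\mathcal E_\tau(B_t)$ if $\tau\ge Ct^{k+1}$ or $k\ge N$. This proves (3.2). □

Since $\Lambda_\tau(g_{B_t};w)=\max_j\{\langle w,z_j(t)\rangle-\gamma_j(t)/\tau\}$, we also obtain

$$
\Lambda_{t^{k+1/2}}(g_{B_t};w)\longrightarrow\max_{z\in P_k(H)}\langle w,z\rangle. \tag{C.1}
$$

### C.2 Uniform expansions

**Lemma C.1 (A common error bound).** *If a compact set of games on fixed polytopes has a common equilibrium set $P$, then $\operatorname{dist}(z,P)\le Cg_B(z)$ for every game $B$ in the set, with one constant $C$.*

*Proof.* By Section A.2 we may assume that the games are matrix games. Write $P=P_X\times P_Y$ and fix $(x^\circ,y^\circ)$ in its relative interior. The sets $I,J$ depend only on $P$. By strict complementarity and compactness, the positive coordinates of $(x^\circ,y^\circ)$, and the payoff slacks outside $I$ and $J$, are bounded below uniformly in $B$.

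Suppose $x$ guarantees $\operatorname{val}B-\epsilon$. Playing it against $y^\circ$ shows that its mass outside $I$ is $O(\epsilon)$. The numbers $(B^\top x)_j-\operatorname{val}B$ for $j\in J$ are at least $-\epsilon$ and have nonpositive $y^\circ$-average. They are therefore $O(\epsilon)$, and so $\Gamma_B(x-x^\circ)=O(\epsilon)$.

The maps $\Gamma_B$ have a common kernel. By compactness they are uniformly bounded below on a fixed complement of it. Hence $x$ is within $O(\epsilon)$ of some $x'\in\operatorname{aff}P_X$.

This point violates the remaining optimality inequalities by $O(\epsilon)$, whereas $x^\circ$ satisfies them with a uniform margin. Moving a fraction $O(\epsilon)$ toward $x^\circ$ reaches $P_X$. The column argument is identical, and the two players' suboptimalities sum to $g_B$. □

**Lemma C.2.** *Let $k=1$, or let $k=2$ and assume $P_1$ is constant on $\mathcal H$. There are a function $a$ and a continuous function $\Psi$ such that*

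$$
\operatorname{val}(A+tH+t^kW)=a(t,H)+t^k\Psi(H,W)+O(t^{k+1}), \tag{C.2}
$$

*uniformly over $H\in\mathcal H$ and $\|W\|_\infty\le1$.*

*Proof.* For $k=1$ this is Lemma A.1.

Let $k=2$. Theorem 2 with $\lambda=t^{1/2}$ shows that $P_1(H)=\mathcal K_0(H)$. So the restricted games have a common equilibrium set $P=P_X\times P_Y$.

A saddle point $z$ of $A+tH+t^2W$ lies in $\mathcal E_{2t^2}(A+tH)$. By (B.1), it is within $O(t)$ of a point of $\mathcal E_\star$ with restricted gap $O(t)$. Lemma C.1 gives $\operatorname{dist}(z,P)=O(t)$, uniformly.

Consider

$$
\rho(z)=\min\{s\in[0,1]:z\in(1-s)P+s\mathcal Z\}.
$$

This is the lower envelope of the polytope $\operatorname{conv}\big((P\times\{0\})\cup(\mathcal Z\times\{1\})\big)$. It is therefore Lipschitz on $\mathcal Z$, and it vanishes on $P$. The sets in its definition increase with $s$. Thus, for one constant $C$ and all small $t$, the saddle point lies in the product set $(1-Ct)P+Ct\mathcal Z$. Restricting the game to that set preserves its value.

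Parametrize the restricted strategies by

$$
x=\bar x+t\xi,\quad\xi=C(x'-\bar x),\qquad y=\bar y+t\eta,\quad\eta=C(y'-\bar y),
$$

where $(\bar x,x')\in P_X\times\Delta_m$ and $(\bar y,y')\in P_Y\times\Delta_n$. These polytopes do not depend on $t$. The payoff is

$$
v_\star+t\operatorname{val}_A(H)+t(F_0+tF_1)+O(t^3),
$$

where

$$
F_0=\xi^\top A\bar y+\bar x^\top A\eta,\qquad
F_1=\xi^\top A\eta+\xi^\top H\bar y+\bar x^\top H\eta+\bar x^\top W\bar y.
$$

Both are polytope games, and $F_0$ is independent of $H$ and $W$. Lemma A.1 gives (C.2) with $\Psi=\operatorname{val}_{F_0}(F_1)$. □

**Proof of Theorem 3(b) and (c).** Take $k=1$ or $k=2$, respectively, and fix $w$. By (A.3) and (C.2), uniformly in $H$ and small $s>0$,

$$
\Lambda_{st^k}(g_{A+tH};w)=\Phi_s(H)+O(t/s),
$$

where

$$
\Phi_s(H)=\frac{\Psi(H,sw_X\mathbf 1^\top)-\Psi(H,-s\mathbf 1w_Y^\top)}s.
$$

Each $\Phi_s$ is continuous. Letting $t\to0$ shows that $\Phi_s$ is nondecreasing in $s$. Taking $s=t^{1/2}$ and using (C.1) identifies its limit as $s\downarrow0$ with $\max_{P_k(H)}\langle w,\cdot\rangle$.

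By assumption this limit is constant on $\mathcal H$. Dini's theorem makes the convergence uniform. For $\alpha\in(k,k+1)$, take $s=t^{\alpha-k}$. Then $s\to0$ and $t/s\to0$, so Lemma A.2 shows that $\alpha$ is not hard. □

### C.3 Necessity in Theorem 4

Let $S$ be a spectrum. Section A.3 gives $S\subseteq[1,\infty)$. Put $W_k=(k,k+1)$ for $1\le k<N$, and $W_N=(N,\infty)$.

**Suppose $P_k$ is not constant.** Apply (3.2) to two directions with different plateaus. Every exponent in $W_k$ is hard. So is $k$, by taking $\lambda$ small, and so is $k+1$, by taking $\lambda$ large. Together with Theorem 3(b) and (c), this proves (S2) and (S3).

**Suppose $P_k\equiv P$.** Fix $H_0\in\mathcal H$. Its targets converge to $P$ at every exponent in $W_k$. So $\alpha\in W_k$ is hard exactly when, for some $\lambda$, one of

$$
\sup_He\big(\mathcal E_{\lambda t^\alpha}(A+tH),P\big),\qquad
\sup_He\big(P,\mathcal E_{\lambda t^\alpha}(A+tH)\big)
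$$

fails to vanish.

The first quantity increases with the tolerance, so it fails on an initial interval of $W_k$. If that interval is nonempty, a fixed positive excess persists along a subsequence at every tolerance $\lambda't^k$. For small $\lambda'$, (3.2) puts the target of $H_0$ arbitrarily close to $P$. Hence $k\in S$.

The second quantity decreases with the tolerance, so it fails on a terminal interval of $W_k$. If that interval is nonempty and $k<N$, the failure persists at $Ct^{k+1}$, where the target of $H_0$ tends to $P$. Hence $k+1\in S$. If $k=N$, the terminal interval already contains an integer.

These cases prove (S1). □

## D Construction of All Spectra

### D.1 Unions and linearization

A *family* is a polytope game

$$
L_{t,u}=L_0+\sum_{j=1}^dt^jL_j(u),\qquad u\in[0,1],
$$

on fixed polytopes, with each $L_j$ continuous in $u$. Call it *polynomial* if it is a polynomial in $(t,tu)$.

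**Lemma D.1.** *Spectra of families are closed under finite unions, as are spectra of polynomial families. The spectrum of any family equals $\mathcal S(A,\mathcal H)$ for a matrix game $A$ and a continuous image $\mathcal H$ of $[0,1]$. For a polynomial family, $\mathcal H$ can be a segment.*

*Proof.* Play two families side by side with the same $u$, adding their payoffs. Gaps add, so the functions $\Lambda$ add. Since $\Lambda_\tau(f;0)=0$, Lemma A.2 shows that the spectrum is the union of the two spectra.

To lower the degree, expand $L$ in fixed bases of affine functions. Write a term of degree at least two in $t$ as $cc'a(x)b(y)$, where the coefficients $c,c'$ both have positive degree in $t$. In the polynomial case, choose them to be monomials in $(t,tu)$. Give the maximizer a new variable $r\in[-1,1]$, give the minimizer $s\in[-1,1]$, and put

$$
L'=L-\tilde r\tilde s,\qquad\tilde r=r-ca(x),\quad\tilde s=s-c'b(y).
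$$

This cancels the chosen term and introduces only terms of lower degree.

After a row tilt $\tau(\langle w,x\rangle+\rho r)$, the payoff is

$$
\big[L+\tau\langle w,x\rangle+\tau\rho ca(x)\big]-\tilde r(\tilde s-\tau\rho).
$$

For small $t$ and $\tau$, either player can make the last product vanish without restricting their original strategy. The value is therefore $\operatorname{val}(L+\tau\langle w,x\rangle)+O(t\tau)$. Column tilts behave in the same way. By (A.3) and Lemma A.2, the spectrum is unchanged.

Repeat until the family is affine in $t$, and pass to a matrix game as in Section A.2. In the polynomial case the result is affine in $(t,tu)$, so its directions form a segment. □

### D.2 Integer endpoints

The game $cxy$ on $[-1,1]^2$, with $c\ge0$, has targets $\{c(|x|+|y|)\le\tau\}$. For integers $k\ge1$, this gives the following polynomial families.

| $c$ | Spectrum |
|---|---|
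| $t^k(1+u)$ | $\{k\}$ |
| $t^k(u+t)$ | $[k,k+1]$ |
| $t^ku$ | $[k,\infty)$ |

### D.3 Gauges

A *gauge* is a continuous nondecreasing function $\varphi$ on $[0,1]$ such that $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi(u)/u$ is nonincreasing. It satisfies

$$
\varphi(t)\ge t,\qquad\varphi(\delta t)\ge\delta\varphi(t)\quad(0<\delta\le1),\qquad\varphi(u)\le(1+u/t)\varphi(t). \tag{D.1}
$$

Define

$$
I^-=\{\gamma\ge0:t^\gamma\ne o(\varphi(t))\},\qquad I^+=\{\gamma\le1:\varphi(t)\ne o(t^\gamma)\}.
$$

Each function below has $u\varphi'(u)/\varphi(u)\in[0,1]$ and is a gauge.

| $\varphi(u)$ | Range | Interval |
|---|---|---|
| $u^\theta$ | $0<\theta<1$ | $I^-=[0,\theta]$ and $I^+=[\theta,1]$ |
| $u^\theta(1+\theta\log(1/u))$ | $0<\theta\le1$ | $I^-=[0,\theta)$ |
| $u^\theta/(1+(1-\theta)\log(1/u))$ | $0\le\theta<1$ | $I^+=(\theta,1]$ |

For $p\in[0,1]$ and an integer $k\ge3$, define

$$
\begin{aligned}
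F^-(p)&=t^k\varphi(u)p+t^{k-1}(tp-u)_+,\\
F^+(p)&=t^{k+1}p+t^{k-1}\big(t-u+t\varphi(u)p\big)_+.
\end{aligned} \tag{D.2}
$$

**Lemma D.2.** *The spectrum of $F^\pm-F^\pm(0)$ is $k+I^\pm$.*

*Proof.* Both functions are convex and nondecreasing. At $\tau=\lambda t^\alpha$, write the sublevel set as $[0,\ell(u)]$.

For $F^-$, if $\alpha<k$, then eventually $\ell\equiv1$. Moreover,

$$
\ell(0)=\min\{1,\tau/t^k\},\qquad\ell(t)=\min\{1,\tau/(t^k\varphi(t))\}.
$$

Taking $\lambda=1/2$ shows that every exponent in $k+I^-$ is hard.

For the remaining exponents, $\tau=o(t^k\varphi(t))$. Fix $\delta\in(0,1)$. If $u\le\delta t$, then $\ell(u)\le\delta+\tau/t^k$. If $u\ge\delta t$, then $\ell(u)\le\tau/(\delta t^k\varphi(t))$. Since $\delta$ is arbitrary, $\ell\to0$ uniformly.

For $F^+$, the positive part vanishes when $u\ge2t$. By (D.1),

$$
t^{k+1}p\le F^+(p)-F^+(0)\le\big(t^{k+1}+3t^k\varphi(t)\big)p.
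$$

So $\ell\to0$ uniformly if $\alpha>k+1$. If $\alpha<k+1$ and $t^k\varphi(t)=o(t^\alpha)$, then eventually $\ell\equiv1$.

At $u=0$ and $u=t$, the function is affine, with respective slopes $t^{k+1}$ and $t^{k+1}+t^k\varphi(t)\ge2t^{k+1}$. For small $\lambda$, these two parameters show that every exponent in $k+I^+$ is hard. □

### D.4 Hiding the auxiliary strategies

The positive parts in (D.2) require auxiliary strategies. The next lemma prevents those strategies from adding hard exponents.

**Lemma D.3.** *Let $G_{t,u}(\xi;\eta,p)$ be bi-affine, with the maximizer choosing $\xi$ and the minimizer choosing $(\eta,p)$, all coordinates in $[0,1]$. Put $F(p)=\min_\eta\max_\xi G$. Suppose that*

$$
\widehat G(x;y,p)=G(x/t;y/t,p)
$$

*is a family with zero constant term in $t$, and that $\widehat G(0;0,p)=O(t^2)$. Define*

$$
L=\widehat G+\sum_i\mu_i(t-x_i)-\sum_j\nu_j(t-y_j),
$$

*where the maximizer chooses $(x,\nu)$, the minimizer chooses $(y,p,\mu)$, and all coordinates lie in $[0,1]$. Then the spectrum of $L$ is the part of the spectrum of $F-\min F$ in $(1,\infty)$.*

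*Proof.* Exponents below one are not hard, by Section A.3.

For $\alpha=1$, the base game is $-\mu^\top x+\nu^\top y$, whose optimal strategies have $x=0$ and $y=0$. On these strategies the order-$t$ coefficient of $L$ is $\sum_i\mu_i-\sum_j\nu_j$, which is independent of $u$. By Lemma A.1, the tilted values in (A.3) depend on $u$ only through an $O(t^2)$ term. So one is not hard.

Let $\tau=t^\alpha$ with $\alpha>1$, and apply a tilt of size $O(\tau)$. Optimizing out $\mu$ and $\nu$, using the minimax theorem, produces penalties

$$
-\sum_i(x_i-t_i)_++\sum_j(y_j-t_j')_+,\qquad t_i,t_j'=t+O(\tau)\in(0,1).
$$

The rest of the payoff is $O(t)$-Lipschitz in $x$ and $y$. For small $t$, truncating a strategy at the caps $t_i$ or $t'_j$ can only help its player. We may therefore impose these caps as constraints.

Resetting every cap to $t$ changes the value by $O(t\tau)$. Removing the tilts on $x$ and $y$ has the same cost. What remains is $G$, with at most a tilt on $p$. Thus (A.3) gives

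$$
\Lambda_\tau(g_L;w)=\Lambda_\tau(F-\min F;w_p)+O(t),
$$

uniformly in $u$. Apply Lemma A.2. □

Write either function in (D.2) as $Q_0+(Q_1)_+$, and take $G=Q_0+\xi Q_1$. Since $k\ge3$, both $Q_0$ and $Q_1$ are divisible by $t^2$, so Lemma D.3 applies. We obtain families with spectra

$$
k+I^-\quad\text{and}\quad k+I^+,\qquad k\ge3. \tag{D.3}
$$

### D.5 Endpoints between two and three

Consider the games $x^\top M^\pm y$ with $x,y\in[-1,1]^2$, where

$$
M^-=t\begin{pmatrix}u-t&t\varphi(u)\\-t\varphi(u)&u-t\end{pmatrix},\qquad
M^+=\begin{pmatrix}t(u+t)&t^2\sqrt{\varphi(u)}\\-t^2\sqrt{\varphi(u)}&t^3\end{pmatrix}.
$$

**Lemma D.4.** *The spectrum of $M^\pm$ is $[1,2]\cup(2+I^\pm)$.*

*Proof.* The matrix $M^-$ is a rotation multiplied by

$$
\varrho=t\sqrt{(u-t)^2+t^2\varphi(u)^2}.
$$

Its gap is comparable to $\varrho\|z\|$, with absolute constants. Splitting at $u=t/2$ and using (D.1) gives $\varrho\ge t^2\varphi(t)/2$ for every $u$. So all targets shrink to the origin when $t^\alpha=o(t^2\varphi(t))$.

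For every other $\alpha\ge1$, compare $u=t$, where $\varrho=t^2\varphi(t)$, with $u=1$, where $\varrho\asymp t$. If $\alpha>1$, only the second target shrinks to the origin. If $\alpha=1$, the first target is eventually the whole strategy space, while the second is small for small $\lambda$. This proves the claim for $M^-$.

For $M^+$, put

$$
\epsilon=\frac{t\sqrt{\varphi(u)}}{u+t},\qquad f=t^3+\frac{t^3\varphi(u)}{u+t}.
$$

Then

$$
x^\top M^+y=t(u+t)(x_1-\epsilon x_2)(y_1+\epsilon y_2)+fx_2y_2.
$$

By (D.1), $\epsilon^2\le\varphi(t)\to0$. Each sheared square lies between $(1+\epsilon)^{-1}$ and $1+\epsilon$ times the original square. In the sheared coordinates, the gap is therefore within a factor $1+\epsilon$ of the gap of $\operatorname{diag}(t(u+t),f)$. Both gaps are positively homogeneous, so their targets differ by $O(\epsilon)$ at every tolerance.

The first diagonal block has spectrum $[1,2]$. The second satisfies $t^3\le f\le t^3+t^2\varphi(t)$, with $f=t^3$ at $u=0$ and $f=t^3+t^2\varphi(t)/2$ at $u=t$. The comparison used for $F^+$ gives the spectrum $2+I^+$. Taking the union finishes the proof. □

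### D.6 Sufficiency in Theorem 4

Let $S$ satisfy (S1)–(S3). A singleton class realizes the empty set. Otherwise, split each component of $S$ into finitely many blocks from Section D.2 and at most two end pieces. Because the component contains an integer, each end piece is a proper subinterval $k+I^\pm$ of some $[k,k+1]$, for a gauge in Section D.3. In that case $[k,k+1]\not\subseteq S$.

Condition (S2) excludes $k=1$. If $k=2$, condition (S3) gives $[1,2]\subseteq S$, so Lemma D.4 supplies the piece without adding anything outside $S$. If $k\ge3$, use (D.3). Lemma D.1 combines the blocks into one matrix game. □

### D.7 Proof of Corollary 5

**Realization.** It suffices to obtain (D.3) from a polynomial family when $k\ge4$ and $\varphi(u)=u^{i/j}$. Substitute $u=q^j$, so that $\varphi(u)=q^i$. Since $k\ge4$, we can write

$$
Q_l=t^3\sum_{r=0}^dc_{lr}(t,p)q^r,\qquad l=0,1,
$$

with coefficients polynomial in $t$ and affine in $p$. Choose $K\ge\sum_{l,r}\max_{[0,1]^2}|c_{lr}|$, and put

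$$
G=t^3\sum_{l=0}^1\Big[\sum_{r=0}^dc_{lr}\xi_{lr}+K\sum_{r=1}^d(2\eta_{lr}-1)(\xi_{lr}-q\xi_{l,r-1})\Big].
$$

Here $\xi_{00}=1$, and all other coordinates range over $[0,1]$.

Minimizing over $\eta$ gives the penalties $-K|\xi_{lr}-q\xi_{l,r-1}|$ inside the brackets. They are exact, because

$$
|\xi_{lr}-q^r\xi_{l0}|\le\sum_{r'=1}^d|\xi_{lr'}-q\xi_{l,r'-1}|.
$$

The maximizer may thus take $\xi_{lr}=q^r\xi_{l0}$. By the minimax theorem, $\min_\eta\max_\xi G=Q_0+(Q_1)_+$.

Every coefficient of $\widehat G$ is divisible by $t$ and affine in $q$, and $\widehat G(0;0,p)=O(t^3)$. Lemma D.3 gives a family polynomial in $(t,tq)$, and Lemma D.1 gives a segment.

**Closedness and rationality.** For a segment, $D(t,\tau)$ is semialgebraic. The sets

$$
U_\epsilon=\{(t,\tau)\in(0,1)^2:D(t,\tau)>\epsilon\},\qquad\epsilon>0,
$$

are described by polynomials whose degrees are bounded independently of $\epsilon$. By cylindrical decomposition (Bochnak et al., 1998), over small $t$ each $U_\epsilon$ is a finite union of graphs and bands. Their boundaries are zero or algebraic branches asymptotic to $ct^r$. Newton's polygon confines $r$ to a finite set of rationals independent of $\epsilon$.

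Assign to each cell the closed interval between its boundary exponents, giving the zero function exponent $\infty$. If $\alpha$ is hard, some curve $\lambda t^\alpha$ meets one cell for arbitrarily small $t$. Then $\alpha$ lies in that cell's interval.

Conversely, if $\alpha>0$ lies in the interval, the cell contains a curve $\tau\sim\lambda t^\alpha$. By (A.2), replacing this curve by $\lambda t^\alpha$ changes $D$ by $o(1)$, so $\alpha$ is hard. The spectrum is therefore a finite union of closed intervals with rational or infinite endpoints. □

## E Proof of the Single-Threshold Theorem

### E.1 The reduced game

Let $I,J$ be the support sets of $A$ from Section A.1. Decompose points of the affine hulls of the faces $\Delta(I)$ and $\Delta(J)$ as

$$
x=\bar x+\xi,\qquad y=\bar y+\eta.
$$

Here $\bar x\in\operatorname{aff}\mathcal X_\star$, $\bar y\in\operatorname{aff}\mathcal Y_\star$, and $\xi,\eta$ lie in fixed complementary subspaces. Then $x^\top Ay=v_\star+\xi^\top A\eta$.

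By (A.1) and its column analogue, the pairing $\xi^\top A\eta$ is nondegenerate on both sides. In coordinates it is an invertible matrix $M$ of size $r\le\min(m,n)-1$. Write

$$
x^\top Hy=\bar x^\top H\bar y+a(\bar x)^\top\eta+\xi^\top b(\bar y)+\xi^\top M'\eta,
$$

with $a,b$ affine, and put $M_t=M+tM'$. Completing the product gives

$$
x^\top(A+tH)y=\tilde\xi^\top M_t\tilde\eta+G_t(\bar x,\bar y), \tag{E.1}
$$

where

$$
\tilde\xi=\xi+tM_t^{-\top}a(\bar x),\qquad\tilde\eta=\eta+tM_t^{-1}b(\bar y),
$$

$$
G_t=v_\star+t\bar x^\top H\bar y-t^2a(\bar x)^\top M_t^{-1}b(\bar y).
$$

Let $k$ be the least order at which a Taylor coefficient of $G_t$ is nonconstant on $\mathcal E_\star$ for some $H\in\mathcal H$. Put $k=\infty$ if there is none. The coefficient of $t^{j+2}$ is $-a^\top(-M^{-1}M')^jM^{-1}b$. By Cayley–Hamilton, a finite $k$ is at most $r+1\le\min(m,n)$.

### E.2 Exponents below $k$ are not hard

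Fix $\bar z$ in the relative interior of $\mathcal E_\star$, and solve $\tilde\xi=0$, $\tilde\eta=0$. The solution is within $O(t)$ of $\bar z$. By strict complementarity, for small $t$ it is a strategy profile whose best responses lie in $I$ and $J$. By (E.1), its gap is $O(t^k)$ uniformly in $H$, and is zero if $k=\infty$.

Apply this to arbitrarily fine finite nets of $\mathcal E_\star$ drawn from its relative interior. For $0<\alpha<k$, it follows that $e(\mathcal E_\star,\mathcal E_{\lambda t^\alpha}(A+tH))\to0$ uniformly. The reverse excess vanishes by (B.1).

### E.3 Exponents from $k$ onward are hard

Suppose $k<\infty$. Choose $H$ attaining $k$, let $B=A+tH$, and let $\Theta$ be the order-$k$ coefficient of $G_t$. At some relative interior point $\bar z$, this coefficient has a nonzero derivative. By symmetry, assume that $\partial_d\Theta(\bar z)\ne0$ for a direction $d$ of $\mathcal X_\star$.

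Suppose $\bar z\in P_k(H)$. By (3.2), there are profiles $(x_t,y_t)\to\bar z$ with gap $o(t^k)$. The gap is the sum of the two players' regrets. The coordinates of $x_t$ in $I$ are bounded below, so the payoffs $(By_t)_i$ for $i\in I$ agree up to $o(t^k)$. The slacks outside $J$ are bounded below, so $y_t$ has mass $o(t^k)$ there. Move that mass into $J$. This preserves the agreement of the row payoffs.

Let $d_t$ be the direction with components $d$ and $-tM_t^{-\top}\partial_da$ in the decomposition of Section E.1. It is bounded, is supported on $I$, sums to zero, and leaves $\tilde\xi$ unchanged. By (E.1),

$$
o(t^k)=d_t^\top By_t=t^k\big(\partial_d\Theta(\bar z)+o(1)\big),
$$

a contradiction.

Hence $P_l(H)\ne\mathcal E_\star=P_l(0)$ for every $l\ge k$. Since $0\in\mathcal H$, Section C.3 gives $[k,\infty)\subseteq\mathcal S(A,\mathcal H)$.

### E.4 Attainment

Let $(x_1,\dots,x_{k-1})$ and $(y_0,\dots,y_{k-1})$ range over full-dimensional simplices containing the origin in their interiors. The payoff

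$$
\sum_{i=1}^{k-1}x_i(y_i-tu\,y_{i-1})+tu\,y_{k-1},\qquad u\in[-1,1],
$$

defines a $k\times(k+1)$ matrix game whose directions form a segment centered at zero. The origin is a base equilibrium, so $I$ and $J$ contain all actions. Only $y_0$ is free on the base equilibrium set.

The equation $\tilde\eta=0$ gives $y_i=(tu)^iy_0$, so $G_t=(tu)^ky_0$. The spectrum is $[k,\infty)$. □
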